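# Almost Every Deep Local Minimum Survives New Data: A Square-Root Law for Loss Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

One more training object changes an empirical loss by $O(1/k)$, where $k$ is the sample size. This does not tell us whether its local minima survive or how far they move. We answer this question for every bounded continuous loss, with no assumption on the Hessian or on the population landscape. Consider the $N$ local minima protected by a barrier of height $h$, and let $\gamma$ be their mean generalization gap. On average over $h$ in a dyadic range, adding one object destroys or displaces them by a relative amount $O(\gamma+(1+\log N)/(kh))$. Resampling $m$ objects costs only $\sqrt m$ times as much, plus $O(m/k)$. For Lipschitz models with $P$ parameters, including deep ReLU networks, the bound is $\widetilde O\big(\sqrt m\,(\sqrt{P/k}+P/(kh))\big)$. It is optimal in $k$, $m$, $P$ and $h$ simultaneously, up to logarithms. In particular, local minima stabilize at sample size $P/h$, long before the size $P/h^2$ at which uniform convergence resolves barriers of height $h$.

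## 1 Introduction

When does the loss landscape of a neural network stop changing as data are collected? Kiselev and Grabovoy [1] raised this question as a route to sample size determination. They bounded the difference between consecutive empirical losses $\mathcal L_k$ and $\mathcal L_{k+1}$ by $O(1/k)$, near a point assumed to be a local minimum of both. They list this assumption among the limitations of their work.

The assumption contains the main difficulty. A perturbation of size $1/k$ can move the bottom of a long flat valley to a different predictor. It can also push many local minima across any given threshold of significance. The standard way to exclude these events is to attach every empirical minimum to a nondegenerate population minimum [3]. For neural networks this is rarely possible. The Hessian is singular, the loss has kinks, and an empirical minimum need not have a population counterpart.

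We show that none of this structure is needed for almost all of the minima. We pair the local minima of two landscapes by a geometric rule. The discrepancy $\Delta_h\in[0,1]$ counts the minima left unpaired and the change in the per-object losses of the paired ones. We then determine the worst-case size of $\Delta_h$.

**Contributions.**

- We bound the discrepancy between $\mathcal L_k$ and $\mathcal L_{k+1}$ by the generalization gap of a typical local minimum and the logarithm of the number of minima. The bound has no explicit dependence on the dimension (Theorem 1).
- We prove a square-root law for resampling $m$ objects (Theorem 2). This is the main result. It covers minima created entirely by sampling noise, of which there may be exponentially many.
- We specialize both bounds to Lipschitz models and ReLU networks (Corollary 1), and give matching lower bounds for Lipschitz losses (Theorem 3).

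**Outline.** Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 states the upper bounds and Section 5 the lower bounds. Sections 6 and 7 discuss and summarize them. All proofs are in Appendix A.

## 2 Related Work

**Landscapes under sample growth.** The increment $\mathcal L_{k+1}-\mathcal L_k$ is studied pointwise in [1], and in mean square along the leading Hessian directions in [2]. Both papers use a local quadratic model. Influence functions [7] predict the motion of one minimum from an invertible Hessian. However, these approaches do not show that the minima of a degenerate landscape persist.

**Empirical and population critical points.** Mei, Bai and Montanari [3] put the two sets in bijection when the loss is smooth and the population risk is strongly Morse. Montanari and Saeed [4] use the Kac–Rice formula to study local minima when the dimension is proportional to the sample size. Nonsmooth empirical risks can have minima that the population risk lacks [5], even for arbitrarily large samples from a benign model [6]. However, these works leave open how such minima respond to new data.

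**Stability of empirical risk minimization.** The distance between predictors used here is that of hypothesis stability [8]. The link between the generalization gap and the effect of an object on its own loss is classical [8, 9]. The closest results are those of Caponnetto and Rakhlin [10]. They show that, over a Donsker class, the set of $o(k^{-1/2})$-almost global minimizers has vanishing diameter. We use their idea that sampling noise separates distant competitors. Kur, Putterman and Rakhlin [11] give nonasymptotic bounds for the square loss over convex classes. However, all these results minimize over a set fixed in advance. The valleys of a landscape depend on the data, and they appear, merge and disappear.

**Barriers and reversible dynamics.** The depth of a local minimum is standard in simulated annealing [12]. Lemma 1(a) below is a form of the stability of persistence diagrams [13]. Bounding a hitting probability of a reversible process by a Dirichlet form is also classical; see [14]. We use a version for products of different operators, which is essentially Gao's quantum union bound [15, 16]. To our knowledge, these tools have not previously been combined to follow local minima through changes of the sample.

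## 3 Preliminaries

### 3.1 General notation

Let $z,z_1,z_2,\dots,z_1',z_2',\dots$ be independent objects with a common distribution. In supervised learning, $z=(\mathbf x,\mathbf y)$.

**Assumption 1.** *The parameter set $\Theta\subset\mathbb R^P$ is compact and convex. The loss $\ell(\theta,z)$ takes values in $[0,1]$, is continuous in $\theta$, and is measurable in $z$.*

Put

$$\mathcal L_k(\theta)=\frac1k\sum_{i=1}^k\ell(\theta,z_i),\qquad \mathcal R(\theta)=\mathbb E_z\,\ell(\theta,z),\qquad d(\theta,\theta')=\mathbb E_z|\ell(\theta,z)-\ell(\theta',z)|.$$

Let $\mathcal L_k^{(m)}$ be $\mathcal L_k$ with $z_1,\dots,z_m$ replaced by $z_1',\dots,z_m'$. Thus $\mathcal L_k$ and $\mathcal L_k^{(m)}$ come from two independent continuations of the same $k-m$ objects.

We write $\operatorname{osc}F=\max F-\min F$. The letters $c$ and $C$ denote positive absolute constants.

### 3.2 Deep minima and their valleys

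Let $F$ be continuous on $\Theta$. Order the points of $\Theta$ by the value of $F$, breaking ties lexicographically. "Least" refers to this order.

Let $\rho_F(u,v)$ be the infimum, over paths from $u$ to $v$, of the maximum of $F$ on the path. Concatenating paths gives

$$\rho_F(u,w)\le\max\{\rho_F(u,v),\rho_F(v,w)\}.\tag{1}$$

For $b>0$, the *valley* of $\theta$ is

$$V_F(\theta,b)=\{v:\rho_F(\theta,v)<F(\theta)+b\}.$$

It is the path component of $\{F<F(\theta)+b\}$ that contains $\theta$. A path component of a set $\{F<t\}$ is relatively closed in that set, so by compactness it has a least point.

We call $\theta$ a *$b$-deep minimum* if it is the least point of $V_F(\theta,b)$. It is then a local minimum from which one must climb at least $b$ to reach a better point. A flat set of minimizers is counted once.

Let $M_F(b)$ be the set of $b$-deep minima, and let $N_F(b)=|M_F(b)|$. Their valleys are disjoint, since two valleys that meet are nested. The function $N_F$ is nonincreasing, is at least $1$, and is finite by uniform continuity. All these objects are Borel in $(F,\theta)$, so finite sums over $M_F(b)$ are measurable.

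### 3.3 Discrepancy between two landscapes

Minima $\theta\in M_F(b)$ and $\theta'\in M_{F'}(b)$ are *partners* if each lies in the valley of the other:

$$\theta'\in V_F(\theta,b),\qquad\theta\in V_{F'}(\theta',b).$$

Since valleys are disjoint, a minimum has at most one partner. Define

$$\Delta_b(F,F')=1-\frac{1}{\max\{N_F(b),N_{F'}(b)\}}\sum_{\text{partners }(\theta,\theta')}\big(1-d(\theta,\theta')\big).$$

A small value means that almost all deep minima on both sides have partners, and that partners have nearly the same loss on a new object. In particular, $\Delta_b$ bounds the Wasserstein distance, with cost $d$, between the uniform distributions on the two sets of minima.

Fix $h_0\in(0,1]$, and let $h$ be uniform on $[h_0,2h_0]$ and independent of the data. Given $h$ and the data, draw $\theta$ uniformly from $M_{\mathcal L_k}(h)$. Our bounds involve two quantities:

$$\gamma_k=\mathbb E\,|\mathcal R(\theta)-\mathcal L_k(\theta)|,\qquad H_k=\mathbb E\log N_{\mathcal L_k}(h_0/2).$$

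## 4 Convergence of the set of minima

### 4.1 Margin of a minimum

A deep minimum is fragile if its valley is close to merging with another valley that is about as low or lower. For $\theta\in M_F(b)$ we measure this by the *margin*

$$X_F(\theta)=\inf_{v\in\Theta}\max\big\{|\rho_F(\theta,v)-F(\theta)-b|,\ F(v)-F(\theta)\big\}\in[0,b].$$

The next two lemmas are deterministic. They are proved in Appendices A.1 and A.2.

**Lemma 1.** *Suppose that $\operatorname{osc}(F'-F)\le\eta$.*

*(a) $N_{F'}(b)\ge N_F(b+\eta)$ for every $b>0$.*

*(b) If $\theta\in M_F(b)$ has margin $X>\eta$, then it has a partner $\theta'$. Moreover, $F(\theta')\le F(\theta)+\eta$ and $X_{F'}(\theta')\ge X-\eta$.*

*(c) In case (b), every $v\in V_F(\theta,b)$ with $F(v)-F(\theta)<X$ lies in $V_{F'}(\theta',b)$ and satisfies $F'(v)-F'(\theta')\le F(v)-F(\theta)+\eta$.*

Applying (b) in both directions shows that the margins of any two partners differ by at most $\eta$.

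**Lemma 2.** *Let $0<a\le B/4$, and let $b$ be uniform on $[B,2B]$. Then*

$$\mathbb E_b\,\frac{|\{\theta\in M_F(b):X_F(\theta)<a\}|}{N_F(b)}\le\frac{9a}{B}\log N_F(B/2).$$

### 4.2 Adding one object

The following theorem replaces the common-minimizer assumption of [1]. Its proof is in Appendix A.3.

**Theorem 1.** *Under Assumption 1, for every $k\ge1$,*

$$\mathbb E\,\Delta_h(\mathcal L_k,\mathcal L_{k+1})\le\gamma_k+\gamma_{k+1}+C\,\frac{1+H_k}{kh_0}.$$

The last term accounts for valleys that appear or disappear. The gaps account for the motion of the bottom inside a surviving valley, whatever its shape.

### 4.3 The square-root law

Adding up $m$ single changes would give a bound linear in $m$. The true growth is slower, as we prove in Appendix A.4.

**Theorem 2.** *Under Assumption 1, for all $1\le m\le k$,*

$$\mathbb E\,\Delta_h\big(\mathcal L_k,\mathcal L_k^{(m)}\big)\le C\sqrt m\left(\gamma_k+\frac{1+H_k}{kh_0}\right)+C\,\frac mk.$$

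One would like to say that the barrier of each valley fluctuates by $\sqrt m/k$. A concentration inequality does not give this. Valleys have no labels independent of the data, and a valley selected for being deep may lose depth systematically.

We instead follow the pair consisting of the sample and one of its minima while objects are replaced one at a time. With suitable weights, each replacement is reversible on the space of such pairs. Reversibility gives the cancellation without any labels.

### 4.4 Lipschitz models and fully connected networks

**Corollary 1.** *Suppose also that $\Theta$ lies in the unit ball of a norm in which each $\ell(\cdot,z)$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Put $\widetilde P=P\log(5\Lambda k)$. For every data distribution,*

$$\mathbb E\,\Delta_h\big(\mathcal L_k,\mathcal L_k^{(m)}\big)\le C\sqrt m\left(\sqrt{\frac{\widetilde P}{k}}+\frac{\widetilde P}{kh_0}\right).$$

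*The same bound with $m=1$ holds for $\mathbb E\,\Delta_h(\mathcal L_k,\mathcal L_{k+1})$.*

This covers the networks of [1]. They have $L$ layers with ReLU activations and no biases, with $\|\mathbf W^{(p)}\|_2\le M_{\mathbf W}$ and $\|\mathbf x\|_2\le M_{\mathbf x}$.

- For the cross-entropy rescaled affinely into $[0,1]$, one can take $\Lambda=L$.
- For the clipped loss $\min\{\mathrm{CE},M_\ell\}/M_\ell$, one can take $\Lambda=1+\sqrt2LM_{\mathbf x}M_{\mathbf W}^L/M_\ell$. The factor $M_{\mathbf W}^L$ then enters only through its logarithm.

The corollary and these constants are verified in Appendix A.5.

## 5 Lower bounds

Both terms of Corollary 1 are necessary, and so is the factor $\sqrt m$.

**Theorem 3.** *Let $k\ge C$, $\log k\le P\le k$ and $0<h_0\le1/60$. There are a distribution and a loss on $[0,1]^P$, satisfying Assumption 1 and $Ck$-Lipschitz in the maximum norm, with the following property. With $\kappa=\sqrt{P/k}+P/(kh_0)$, for every $h\in[h_0,2h_0]$ and every $1\le m\le k$,*

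$$\mathbb E\,\Delta_h(\mathcal L_k,\mathcal L_{k+1})\ge c\min\{1,\kappa\},\qquad \mathbb E\,\Delta_h\big(\mathcal L_k,\mathcal L_k^{(m)}\big)\ge\frac{c\min\{1,\sqrt m\,\kappa\}}{\sqrt{\log k}}.$$

The proof in Appendix A.6 uses two examples. The first has one flat valley whose bottom jumps between distant predictors. The second has exponentially many craters whose rims rise and fall with the data.

The second example also shows that the average over $h$ in the upper bounds cannot be dropped. The bounds can fail at a prescribed threshold even for $P=2$.

## 6 Discussion

**Sample size.** Fix a small $\varepsilon>0$. Up to logarithms, the worst-case sample size at which resampling $m$ objects changes the deep minima by at most $\varepsilon$ is

$$k\asymp\frac{mP}{\varepsilon^2}+\frac{\sqrt m\,P}{\varepsilon h_0}.$$

Uniform convergence resolves barriers of height $h_0$ only when $k\gtrsim P/h_0^2$. For small $h_0$, there is a wide range of sample sizes in which the minima are stable but need not reflect the population risk. In the first example of Appendix A.6, $\mathcal R\equiv1/2$, yet every vertex with $\mathcal L_k\le1/2-h$ is an $h$-deep minimum. So stabilization does not by itself certify that the observed valleys exist in the population.

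**What the loss increment measures.** For $\theta$ chosen from the first $k$ objects,

$$(k+1)\,\mathbb E_{z_{k+1}}\big[\mathcal L_{k+1}(\theta)-\mathcal L_k(\theta)\big]=\mathcal R(\theta)-\mathcal L_k(\theta).$$

The increment studied in [1] therefore determines $\gamma_k$. For this it must be multiplied by $k+1$ and averaged over the new object before the absolute value is taken.

**Low-lying minima.** Theorems 1 and 2 also hold for the deep minima with $F(\theta)\le\min F+E-h$, for any fixed $E\ge2h_0$. These are exactly the $h$-deep minima of the truncated landscape $\min\{F,\min F+E\}$. Truncation does not increase the oscillation of a difference, and it leaves $F$ unchanged on these valleys. The proofs therefore apply as written, with $\gamma_k$ and $H_k$ computed for the truncated landscape.

**Limitations.** The results concern a uniformly chosen deep minimum, and an optimizer could prefer exceptional ones. They require a bounded loss, and they say nothing when typical minima overfit. The square-root law compares two samples of equal size. The lower bounds are for general Lipschitz losses, so particular architectures may behave better.

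## 7 Conclusion

The deep local minima of an empirical loss are stable under new data when they generalize and their number is subexponential in $kh$. The effect of resampling grows as the square root of the number of objects changed. For Lipschitz models, the resulting rate is optimal up to logarithms. It remains open which training algorithms select minima that are typical in this sense.

## A Appendix

### A.1 Proof of Lemma 1

Adding a constant to $F'$ changes nothing, so assume $0\le F'-F\le\eta$. Then also $0\le\rho_{F'}-\rho_F\le\eta$.

**(a)** Let $\theta\in M_F(b+\eta)$ and $V=V_F(\theta,b+\eta)$. The set $\{v\in V:F'(v)\le F'(\theta)\}$ lies in $\{F\le F(\theta)+\eta\}$ and is compact. Hence $V$ has a least point $\theta'$ for the order of $F'$, and

$$F(\theta)\le F(\theta')\le F'(\theta')\le F'(\theta)\le F(\theta)+\eta.\tag{2}$$

If $v\in V_{F'}(\theta',b)$, then $\rho_F(\theta',v)<F'(\theta')+b\le F(\theta)+\eta+b$, so $v\in V$. Thus $\theta'\in M_{F'}(b)$. The map $\theta\mapsto\theta'$ is injective because the sets $V$ are disjoint.

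**(b), (c)** Put $t=F(\theta)+b$. By the definition of the margin,

$$F(v)<F(\theta)+X\quad\Longrightarrow\quad\rho_F(\theta,v)\le t-X\ \text{ or }\ \rho_F(\theta,v)\ge t+X.\tag{3}$$

A point $v$ that precedes $\theta$ has $\rho_F(\theta,v)\ge t$, hence $\rho_F(\theta,v)\ge t+X$. So $\theta\in M_F(b+\eta)$, and part (a) provides $\theta'$.

By (2), the level $t'=F'(\theta')+b$ lies in $[t,t+\eta]$. Since $\rho_F(\theta,\theta')<t+\eta$, relations (2) and (3) give $\rho_F(\theta,\theta')\le t-X$. In particular, $\theta'\in V_F(\theta,b)$.

Now let $F(v)<F(\theta)+X$. By (1), the two alternatives in (3) imply, respectively,

$$\rho_{F'}(\theta',v)\le t'-(X-\eta)\qquad\text{and}\qquad\rho_{F'}(\theta',v)\ge t'+(X-\eta).\tag{4}$$

If $v\in V_F(\theta,b)$, the first alternative holds, so $v\in V_{F'}(\theta',b)$. Taking $v=\theta$ shows that $\theta$ and $\theta'$ are partners. The inequality in (c) follows from (2).

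Finally, $F'(v)<F'(\theta')+X-\eta$ implies $F(v)<F(\theta)+X$ by (2). So (4) gives $X_{F'}(\theta')\ge X-\eta$. ∎

### A.2 Proof of Lemma 2

Drop the subscript $F$, and put $\mathcal E=M(b-2a)\setminus M(b+a)$. We claim that at most $2|\mathcal E|$ points $\theta\in M(b)$ have margin below $a$. Those outside $M(b+a)$ belong to $\mathcal E$.

Suppose that $\theta\in M(b+a)$ has margin below $a$, and put $t=F(\theta)+b$. Choose $v$ with $F(v)<F(\theta)+a$ and $|\rho(\theta,v)-t|<a$. Since $2a<b$, the point $v$ lies in a path component $U$ of $\{F<t-a\}$. This component omits $\theta$ and is contained in $V(\theta,b+a)$.

Let $w$ be the least point of $U$. Since $F(w)+b-2a<t-a$, we have $V(w,b-2a)\subset U$, so $w\in M(b-2a)$. Also $w\ne\theta$ and $w\in V(\theta,b+a)$, so $w\notin M(b+a)$. Thus $w\in\mathcal E$. Different $\theta$ give different $w$, because their valleys are disjoint. This proves the claim.

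Put $\lambda=\log N(b-2a)-\log N(b+a)$. The fraction in the lemma is at most $\min\{1,2(e^\lambda-1)\}\le3\lambda$. Since $\log N$ is nonnegative and nonincreasing,

$$\mathbb E_b\big[\log N(b-\alpha)-\log N(b+\beta)\big]\le\frac{\alpha+\beta}{B}\log N(B/2)\qquad(0\le\alpha\le B/2,\ \beta\ge0).\tag{5}$$

Take $\alpha=2a$ and $\beta=a$. ∎

### A.3 Proof of Theorem 1

We may assume $kh_0\ge16$, since $\Delta_h\le1$. Let $F=\mathcal L_k$ and $F'=\mathcal L_{k+1}$. Let $F''$ be $\mathcal L_{k+1}$ with $z=z_{k+1}$ replaced by an independent copy $\tilde z$. Both $F'-F$ and $F''-F$ have oscillation at most $\eta=2/(k+1)$.

Call $\theta\in M_F(h)$ *good* if its margin is at least $2\eta$. A good $\theta$ has partners $\theta'$ for $F'$ and $\theta''$ for $F''$.

Put $N^+=N_F(h-\eta)$. By Lemma 1(a), $N^+\ge\max\{N_F(h),N_{F'}(h)\}$. Define

$$\langle\varphi\rangle=\mathbb E\Big[\frac1{N^+}\sum_{\theta\text{ good}}\varphi\Big],\qquad\delta=1-\langle1\rangle.$$

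Lemma 2 and (5) give $\delta\le19\eta H_k/h_0$. By the definition of the discrepancy,

$$\mathbb E\,\Delta_h(F,F')\le\delta+\langle d(\theta,\theta')\rangle.\tag{6}$$

The good set and $N^+$ do not depend on $z$ or $\tilde z$. The weights given to $\theta$ and to $\theta'$ are dominated by the uniform distributions on $M_F(h)$ and $M_{F'}(h)$. In each case the expected missing mass is $\delta$.

Put $g=\ell(\theta',\cdot)-\ell(\theta,\cdot)$ and

$$A=k\big(F(\theta')-F(\theta)\big),\quad A'=(k+1)\big(F'(\theta)-F'(\theta')\big),\quad A''=(k+1)\big(F''(\theta)-F''(\theta'')\big).$$

These three quantities are nonnegative, because partners lie in each other's valleys. Also $A+A'=-g(z)$, and $\langle A''\rangle=\langle A'\rangle$ by symmetry.

By Lemma 1(b, c), $\theta'$ lies in the valley of $\theta''$. Hence $F''(\theta'')\le F''(\theta')$, which says that $-g(\tilde z)\le A+A''$. It follows that $|g(\tilde z)|\le g(\tilde z)+2(A+A'')$. Therefore

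$$\langle d(\theta,\theta')\rangle\le\langle g(\tilde z)-2g(z)\rangle=\langle\mathcal R(\theta)+\mathcal R(\theta')-2\ell(\theta',z)\rangle.$$

For a uniform point of $M_{F'}(h)$, the quantity $F'(\cdot)-\ell(\cdot,z)$ has mean zero, by exchangeability of the $k+1$ objects. So $\langle F'(\theta')-\ell(\theta',z)\rangle\le\delta$. Moreover,

$$F'(\theta')\ge F(\theta')-\tfrac1{k+1}\ge F(\theta)-\tfrac1{k+1}.$$

Combining these facts gives

$$\langle d(\theta,\theta')\rangle\le\gamma_k+\gamma_{k+1}+2\delta+\tfrac1{k+1}.$$

Together with (6), this proves the theorem. ∎

### A.4 Proof of Theorem 2

We need two elementary lemmas. The first is a version of the quantum union bound [15, 16].

**Lemma 3.** *Let $K_1,\dots,K_T$ be self-adjoint operators on a real Hilbert space, with $0\preceq K_i\preceq I$. For every $f$,*

$$\|f\|^2-\langle f,K_1\cdots K_Tf\rangle\le2\sum_{i=1}^T\langle f,(I-K_i)f\rangle.$$

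*Proof.* Let $D\ge0$ be the left side and $e$ the sum on the right. Put $f_0=f$ and $f_i=K_if_{i-1}$. By self-adjointness,

$$D=\langle f,f-f_T\rangle=\sum_i\langle f,(I-K_i)f_{i-1}\rangle.$$

Cauchy–Schwarz and $K_i^2\preceq K_i$ give

$$D^2\le e\sum_i\langle f_{i-1},(I-K_i)f_{i-1}\rangle\le e\big(\|f\|^2-\|f_T\|^2\big)\le2eD.$$

The last step uses $\|f-f_T\|^2\ge0$. ∎

**Lemma 4.** *Let $|g|\le1$, $a\in\mathbb R$ and $U=a+\sum_{i=1}^mg(z_i)$. Then*

$$\mathbb E\min\{|U|,\sqrt m\}\ge\tfrac3{64}\sqrt m\;\mathbb E|g(z)-\mathbb Eg|.$$

*Proof.* Put $\xi_i=g(z_i)-g(z_i')$. Twice the left side is at least $\mathbb E\min\{|\sum\xi_i|,\sqrt m\}$. Given their absolute values, the $\xi_i$ have independent uniform signs. By the Paley–Zygmund inequality, $|\sum\xi_i|\ge\|\xi\|_2/2$ with conditional probability at least $3/16$. Finally, $\|\xi\|_2/2\le\sqrt m$ and

$$\mathbb E\|\xi\|_2\ge\sqrt m\,\mathbb E|\xi_1|\ge\sqrt m\,\mathbb E|g-\mathbb Eg|.\qquad∎$$

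We now prove the theorem. Put $B=kh_0$ and $s=4\sqrt m$. We may assume $m\le k/4$ and $16s\le B$, since otherwise the bound is trivial. The level $b=kh$ is fixed until Step 5. We write $\gamma$ for the gap $\gamma_k$ conditional on this level.

**Step 1: states and links.** For a tuple $S$ of $k$ or $k-1$ objects, let $F_S=\sum_{z\in S}\ell(\cdot,z)$. Define

$$w_S=2^{-\lfloor\log_2N_{F_S}(b)\rfloor},\qquad p_j(S)=\sup\{b'>0:N_{F_S}(b')\ge2^j\},\qquad Y_S=\inf_{j\ge1}|p_j(S)-b|,$$

with $\sup\emptyset=0$. Deleting or inserting an object changes $F_S$ by a function of oscillation at most $1$. By Lemma 1(a), it changes each $p_j$, and hence $Y_S$, by at most $1$. If $Y_S>1$, no $p_j$ reaches $b$, so $w_S$ does not change.

A *state* is a pair $x=(S,\theta)$ with $\theta\in M_{F_S}(b)$. Put

$$Z(x)=\min\{X_{F_S}(\theta),Y_S\}.$$

Consider two states whose tuples differ by one deletion. They are *linked* if their minima are partners and their weights $w$ are equal. For a given deletion or insertion, a state has at most one link, and it has one if $Z>1$. Along a link, $Z$ changes by at most $1$.

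Let $\mu$ be the law of $(S,\theta)$, where $S$ is a sample of size $k$ and $\theta$ is uniform on $M_{F_S}(b)$. On states of size $k$, define a measure $\pi$ by

$$\int f\,d\pi=\mathbb E\Big[w_S\sum_{\theta\in M_{F_S}(b)}f(S,\theta)\Big].$$

Define $\pi_-$ in the same way on states of size $k-1$. Then $\mu\le\pi\le2\mu$, and both $\mu$ and $\pi$ are invariant under permutations of $S$.

Let $q(a)=\mu(Z<a)$. For $a\le B/4$, only indices $j\le\log_2N_{F_S}(B/2)$ can satisfy $|p_j-b|<a$. Each does so for at most a fraction $2a/B$ of the levels $b\in[B,2B]$. Together with Lemma 2, this gives

$$\mathbb E_b\,q(a)\le12aH_k/B\qquad(0<a\le B/4).\tag{7}$$

A *move at position $i$* deletes the $i$-th object and follows the link. It then inserts a fresh object at that position and follows the link again. The move fails if either link is missing, and it cannot fail when $Z>2$.

For a state $y$ of size $k-1$, let $(T_if)(y)$ be the mean of $f$ at the linked state after a random insertion at position $i$. A missing link contributes zero. Links are one-to-one and preserve $w$. Hence, by Jensen's inequality, $T_i:L^2(\pi)\to L^2(\pi_-)$ is a contraction, and its adjoint follows the link under deletion.

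The transition operator of the move is therefore $T_i^*T_i$, and $0\preceq T_i^*T_i\preceq I$. In particular, the move is reversible for $\pi$. It sends any measure bounded by $\pi$ to a measure bounded by $\pi$.

**Step 2: the margin stays large.** Start from $x_0\sim\mu$ with $S_0=(z_1,\dots,z_k)$. Make moves at positions $1,2,\dots,2m$, inserting $z_1',z_2',\dots$ in turn. Write $x_\tau=(S_\tau,\theta_\tau)$ and $F_\tau=F_{S_\tau}$. Let $\zeta$ be the first $\tau$ with $Z(x_\tau)\le s$, or $\infty$ if there is none. Since $s\ge4$, the states are defined up to and including time $\zeta$.

Let $\Omega=\{Z>s\}$ and $K_i=\mathbf 1_\Omega T_i^*T_i\mathbf 1_\Omega$. Take the test function

$$f=\min\{1,(Z/s-2)_+\}.$$

It is supported in $\Omega$, where moves cannot fail. A move $x\to x'$ changes $f$ by at most $2/s$, and does not change it if $Z(x)\ge4s$. By reversibility,

$$\langle f,(I-K_i)f\rangle=\tfrac12\,\mathbb E_\pi\big[(f(x)-f(x'))^2;\ \text{the move succeeds}\big]\le\frac2{s^2}\,\pi(Z<4s).$$

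Under the initial measure $\pi$, the event $\{\zeta>2m\}$ has mass at least $\langle f,K_1\cdots K_{2m}f\rangle$. The total mass of $\pi$ exceeds $\|f\|^2$ by at most $\pi(Z<4s)$. Lemma 3 and $\mu\le\pi$ now give

$$\mathbb P(\zeta\le2m)\le\Big(1+\frac{8m}{s^2}\Big)\pi(Z<4s)\le3q(4s).\tag{8}$$

**Step 3: the initial minimum stays near the bottom.** Put

$$G_\tau=F_\tau(\theta_0)-F_\tau(\theta_\tau),\qquad\sigma=\min\{\tau:Z(x_\tau)\le s\ \text{ or }\ G_\tau\ge s/2\}.$$

We claim that

$$\theta_0\in V_{F_\tau}(\theta_\tau,b),\quad\text{and hence }G_\tau\ge0,\qquad\text{for all }\tau\le\min\{\sigma,2m\}.\tag{9}$$

This is clear for $\tau=0$. Suppose it holds at some $\tau<\sigma$. By Lemma 1(c), $\theta_0$ is still in the valley after the deletion, at height less than $s/2+1$ above the bottom. The margin then exceeds $s-1\ge s/2+1$. So Lemma 1(c) also applies to the insertion, and (9) follows by induction.

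Write $D_\tau=F_{\tau+1}-F_\tau=\ell(\cdot,z'_{\tau+1})-\ell(\cdot,z_{\tau+1})$. For $\tau<\sigma$,

$$G_{\tau+1}-G_\tau=D_\tau(\theta_0)-D_\tau(\theta_\tau)+\big[F_{\tau+1}(\theta_\tau)-F_{\tau+1}(\theta_{\tau+1})\big].\tag{10}$$

We bound the expectation of each term on $\{\tau<\sigma\}$. On this event, the law of $x_\tau$ is bounded by $\pi\le2\mu$.

*The first two terms.* The event $\{\tau<\sigma\}$ and the points $\theta_0,\theta_\tau$ are independent of $z'_{\tau+1}$. They depend symmetrically on $z_{\tau+1},\dots,z_k$. So, in expectation, we may replace $D_\tau$ by $\mathcal R-A_\tau$, where

$$A_\tau=\frac1{k-\tau}\sum_{i>\tau}\ell(\cdot,z_i).$$

Under $\mu$, given $\theta$ and the unordered sample, the first $\tau$ objects are drawn without replacement. The sum of their losses has variance at most $\tau/4$. Since $\tau\le k/2$, it follows that

$$\mathbb E_\mu|A_\tau(\theta)-F_S(\theta)/k|\le\sqrt\tau/k.$$

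The first two terms therefore contribute at most $3(\gamma+\sqrt{2m}/k)$.

*The third term.* Consider one move $(S,\theta)\to(S',\theta')$ started from $\pi$, and put $D=F_{S'}-F_S$. Let $\mathcal P$ be the event that the move succeeds and both endpoints have $Z>2$. This event is symmetric in the endpoints, and it contains $\{Z(S,\theta)>4\}$.

On $\mathcal P$, two applications of Lemma 1(c) in each direction show that $\theta$ and $\theta'$ are partners. Hence

$$0\le F_{S'}(\theta)-F_{S'}(\theta')\le D(\theta)-D(\theta').$$

By reversibility, the integral of the right side over $\mathcal P$ equals $2\,\mathbb E_\pi[D(\theta);\mathcal P]$. We have $|D|\le1$, and permutation invariance gives

$$\mathbb E_\pi D(\theta)=\mathbb E_\pi[\mathcal R(\theta)-F_S(\theta)/k]\le2\gamma.$$

So this integral is at most $4\gamma+4q(5)$. Every move made before time $\sigma$ lies in $\mathcal P$, where the third term is nonnegative. That term therefore contributes at most $4\gamma+4q(5)$.

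Put

$$\varepsilon=\sqrt m\,\big(\gamma+q(5)\big)+q(4s)+m/k.$$

Summing (10) gives the first bound below. The second follows from it by (8), (9) and Markov's inequality:

$$\mathbb E\,G_{\sigma\wedge T}\le C\sqrt m\,\varepsilon,\qquad\mathbb P(\sigma\le T)\le C\varepsilon\qquad(T\le2m).\tag{11}$$

**Step 4: the predictor barely changes.** On $\{\sigma>m\}$, restart Step 3 from $x_m$, using positions $m+1,\dots,2m$. This defines

$$\widetilde G_\tau=F_{m+\tau}(\theta_m)-F_{m+\tau}(\theta_{m+\tau})$$

and a stopping time $\tilde\sigma$. The initial law is bounded by $2\mu$, and $\mu$ is permutation invariant. So (11) with $T=m$ holds for $\widetilde G$ and $\tilde\sigma$, with doubled constants.

Let $U=F_{2m}(\theta_0)-F_{2m}(\theta_m)$. If $\sigma>2m$ and $\tilde\sigma>m$, then $U=G_{2m}-\widetilde G_m$, a difference of nonnegative terms. By (11),

$$\mathbb E\big[\min\{|U|,\sqrt m\};\ \sigma>m\big]\le C\sqrt m\,\varepsilon.$$

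Put $g=\ell(\theta_0,\cdot)-\ell(\theta_m,\cdot)$. Given the history up to time $m$, the variable $U$ is a constant plus $\sum_{i=m+1}^{2m}g(z_i')$. Lemma 4 yields

$$\mathbb E\big[\mathbb E_z|g-\mathbb E_zg|;\ \sigma>m\big]\le C\varepsilon.$$

It remains to bound $\mathbb E_zg=\mathcal R(\theta_0)-\mathcal R(\theta_m)$. Before time $\sigma$, consecutive minima are partners and $|D_\tau|\le1$. So $|F_m(\theta_m)-F_0(\theta_0)|\le m$. The generalization gaps at the two endpoints contribute at most $\gamma$ and $2\gamma$ in expectation. Hence $\mathbb E[|\mathbb E_zg|;\sigma>m]\le3\gamma+m/k$, and

$$\mathbb E\big[d(\theta_0,\theta_m);\ \sigma>m\big]\le C\varepsilon.\tag{12}$$

**Step 5: counting partners.** Fix the data, and let $N=N_{F_0}(b)$ and $N'=N_{F_m}(b)$. Consider the complete chains of links from $S_0$ to $S_m$. They are pairwise disjoint, so there are at most $\min\{N,N'\}$ of them.

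Let $Q$ count the chains with $\sigma>m$. Let $Q'$ count those with the same property when traversed backward from $S_m$. The backward sequence of samples has the same law as the forward one, up to relabelling positions. By (11), both $\mathbb E(1-Q/N)$ and $\mathbb E(1-Q'/N')$ are at most $C\varepsilon$.

At least $Q+Q'-\min\{N,N'\}$ chains have both properties. By (9), applied in both directions, their endpoints are partners. Therefore

$$\Delta_b(F_0,F_m)\le\Big(1-\frac QN\Big)+\Big(1-\frac{Q'}{N'}\Big)+\frac1N\sum_{\text{chains with }\sigma>m}d(\theta_0,\theta_m).$$

By (12), the right side has expectation at most $C\varepsilon$. The left side equals $\Delta_h(\mathcal L_k,\mathcal L_k^{(m)})$. Finally, (7) gives

$$\mathbb E_b\,\varepsilon\le\sqrt m\,\gamma_k+C\sqrt m\,H_k/B+m/k.\qquad∎$$

### A.5 Proof of Corollary 1

We may assume $h_0\ge1/k$. The valley of an $(h_0/2)$-deep minimum contains every point of $\Theta$ at distance less than $h_0/(2\Lambda)$ from it. These minima are therefore $h_0/(2\Lambda)$-separated. The volume bound for packings gives

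$$H_k\le P\log(1+4\Lambda/h_0)\le\widetilde P.$$

The set $\Theta$ has a $1/(\Lambda k)$-net of size at most $(3\Lambda k)^P$. Hoeffding's inequality on this net gives

$$\gamma_n\le\mathbb E\sup_\theta|\mathcal L_n-\mathcal R|\le C\sqrt{\widetilde P/k}\qquad(n=k,k+1).$$

Now apply Theorems 1 and 2, using $m/k\le\sqrt{m/k}$.

For the networks, use the norm $\|\theta\|=\max_p\|\mathbf W^{(p)}\|_2/M_{\mathbf W}$, and put $A=M_{\mathbf x}M_{\mathbf W}^L$. The logits have norm at most $A$. Changing one layer at a time shows that they are $LA$-Lipschitz in $\theta$. With $K$ classes, the cross-entropy is $\sqrt2$-Lipschitz in the logits and equals $\log K$ at zero. So the loss

$$\frac12+\frac{\mathrm{CE}-\log K}{2\sqrt2A}$$

lies in $[0,1]$ and is $L/2$-Lipschitz. The clipped loss is $\sqrt2LA/M_\ell$-Lipschitz. ∎

### A.6 Proof of Theorem 3

**Case 1: $h_0\ge4\sqrt{P/k}$.** Here $\kappa\le2\sqrt{P/k}$.

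An object consists of three independent parts: a uniform index $j\le P$, a uniform sign $y$, and uniform signs $\xi_v$ for $v\in\{0,1\}^P$. The $\xi_v$ are independent, except that opposite vertices receive opposite signs. For $\theta\in[0,1]^P$ with nearest vertex $v$, put

$$\ell(\theta,z)=\frac12+\frac14\,\min_i|2\theta_i-1|\,\big(y(-1)^{v_j}+\xi_v\big).$$

This loss is Lipschitz with an absolute constant, and $\mathcal R\equiv1/2$. Distinct vertices satisfy $d(v,v')\ge\mathbb E|\xi_v-\xi_{v'}|/4\ge1/4$.

The function $\mathcal L_n-1/2$ takes opposite values at opposite vertices. So the least point of $\mathcal L_n$ is always a vertex.

Let $n\in\{k,k+1\}$, and let $W_j$ be the sum of the signs $y$ over the objects with index $j$. Then $\mathbb EW_j^2=n/P$ and $\mathbb EW_j^4\le4(n/P)^2$. Hölder's inequality gives $\mathbb E|W_j|\ge\frac12\sqrt{n/P}$. Choosing each $(-1)^{v_j}$ opposite in sign to $W_j$ shows that

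$$\Gamma_n:=\tfrac12-\mathbb E\min\mathcal L_n\ge\tfrac18\sqrt{P/n}.$$

By Hoeffding's inequality,

$$\mathbb P(\operatorname{osc}\mathcal L_n\ge h_0)\le2^{P+1}e^{-kh_0^2/2}\le2k^{-7}.$$

Outside this event, the least point is the only $h$-deep minimum. Let $\theta,\theta'$ be the least points of the two landscapes being compared, and put $p=\mathbb P(\theta\ne\theta')$. Then $\mathbb E\,\Delta_h\ge p/4-4k^{-7}$, so it suffices to bound $p$ from below.

When one object is added,

$$p\ge\mathbb E[\ell(\theta,z_{k+1})-\ell(\theta',z_{k+1})]=\Gamma_{k+1}.$$

When $m$ objects are resampled, put $U=\sum_{i\le m}[\ell(\theta,z_i')-\ell(\theta',z_i')]$. This variable vanishes if $\theta=\theta'$, and $\mathbb EU=m\Gamma_k$. With $\lambda=\min\mathcal L_k^{(m)}$,

$$U-\mathbb EU=\sum_{i\le m}\big[\ell(\theta,z_i')-\tfrac12\big]+\sum_{i\le m}\big[\lambda-\ell(\theta',z_i')\big]+m(\mathbb E\lambda-\lambda).$$

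Each of the three terms has moment generating function at most $e^{mt^2/8}$. For the first two, this is Hoeffding's bound for sampling with and without replacement [17]. For the third, it is the bounded differences inequality [18]. Hölder's inequality gives $\mathbb Ee^{t(U-\mathbb EU)}\le e^{9mt^2/8}$.

Apply Jensen's inequality on the event $\{\theta\ne\theta'\}$ and optimize over $t$. This yields

$$(1-p)\,m\Gamma_k=\mathbb E[U-\mathbb EU;\ \theta\ne\theta']\le3p\sqrt{m\log(1/p)}.$$

If $p\le1/2$, then $p\sqrt{\log(1/p)}\ge\sqrt{mP/k}/48$. This forces $p\ge c/k$, and hence $p\ge c\sqrt{mP/(k\log k)}$. Case 1 is proved.

**Case 2: $h_0<4\sqrt{P/k}$.** Here $\kappa\le5P/(kh_0)$.

Let $z$ be a uniform sign. For $v\in\{0,1\}^{P-1}$, let $h_v$ be $3h_0/(P-1)$ times the number of leading zeros of $v$. For each $v$ and each integer $|a|\le4k$, place a crater centred at

$$\theta_{v,a}=\Big(\frac14+\frac{v_1}2,\dots,\frac14+\frac{v_{P-1}}2,\ \frac12+\frac a{16k}\Big).$$

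Use the local coordinate $u=100k(\theta-\theta_{v,a})$. For $\|u\|_\infty\le1$, set

$$\ell(\theta,z)=\frac12+h_v\|u\|_\infty+\frac{u_1}{20}\Big(z-\frac a{2k}\Big).$$

For $1\le\|u\|_\infty\le2$, take $2-\|u\|_\infty$ times the value at $u/\|u\|_\infty$. Outside the craters, set $\ell=0$. The craters are disjoint, the loss lies in $[0,1]$, and its Lipschitz constant is $O(k)$.

Consider a sample with mean $\bar z$, and put $\omega=2k\bar z$. The zero set of its landscape is connected and contributes one deep minimum. Any other point that is not a centre can reach a lower point along its ray without climbing. The lowest point on the rim $\|u\|_\infty=1$ is higher than the centre by $h_v-|a-\omega|/(40k)$. The centre is $h$-deep exactly when this number is at least $h$. Its valley then lies inside the crater, so its only possible partner is itself.

Let $n(i)$ be the number of $v$ with $h_v\ge h+i/(40k)$, and put $r=120kh_0/(P-1)$. Counting leading zeros gives

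$$n(0)\ge1,\qquad n(i)\ge\tfrac12n(0)\ \ (0\le i\le r),\qquad n(i)\le2^{-\lfloor i/r\rfloor}n(0),\qquad n(i)=0\ \ (i>2k).$$

For $\mathcal L_k$, the number $\omega$ is an integer in $[-2k,2k]$. So $N_{\mathcal L_k}(h)\le5(r+1)\,n(0)$.

Suppose that the second landscape has parameter $\omega'$ with $|\omega'-\omega|\ge j$, for an integer $j\ge1$. Look at the craters on the side of $\omega$ away from $\omega'$. The number of their centres that cease to be $h$-deep is at least

$$\sum_{i\ge0}\big(n(i)-n(i+j)\big)=\sum_{i=0}^{j-1}n(i)\ge\tfrac12n(0)\min\{j,\lfloor r\rfloor+1\}.$$

These centres have no partners. Hence $\Delta_h\ge\frac1{20}\min\{1,j/r\}$.

Adding one object gives $\omega'-\omega=2k(z_{k+1}-\bar z)/(k+1)$. So we can take $j=1$ with probability at least $1/2$.

Resampling $m$ objects makes $\omega'-\omega$ twice a sum of $2m$ independent signs. By the Paley–Zygmund inequality, we can take $j=\lceil\sqrt m\rceil$ with probability at least $3/16$. Since $1/r\ge cP/(kh_0)$, both bounds follow. ∎

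**Why the threshold is averaged.** Take $P=2$ in the last construction, and set every $h_v$ equal to a prescribed $h\in[h_0,2h_0]$. Only the two centres with $a=\omega$ are then $h$-deep. Both lose this property whenever $\omega$ changes. So $\mathbb E\,\Delta_h(\mathcal L_k,\mathcal L_{k+1})\ge1/3$ at this threshold, however large $k$ is.
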